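# On the bandwidth of structure-preserving Krylov models for damped waves in pipe networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which frequencies are resolved after $L$ Krylov iterations by the reduced models of Egger, Kugler, Liljegren-Sailer, Marheineke, and Mehrmann for damped waves in pipe networks. The method is applied to the infinite dimensional system, in exact arithmetic, with shift zero and an input at every port. The answer is governed by the minimal time $T_*$ in which the ports can steer the network between steady states. For every finite network with positive, pipewise constant coefficients, we determine the exact exponential rate at which the Krylov space approximates the time-harmonic states in a band $|\omega|\le\xi L$. This rate is positive precisely for $\xi<2/T_*$, and the reduced model converges at least at this rate. If all pipes have the same friction rate, the threshold for the reduced model is exactly $4/T_*$, and we obtain the exact rates for its states and its transfer function. Two pipes with different friction rates show that, for the state error, the constant $2$ cannot be improved in general.

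**Keywords:** moment matching, Krylov subspaces, wave propagation on networks, convergence rates, minimal control time

**AMS classification:** 35L05, 35R02, 41A25, 65M60, 93B11

## 1. Introduction

Egger, Kugler, Liljegren-Sailer, Marheineke, and Mehrmann [1] construct reduced models for pressure waves in pipe networks. They split a block Krylov space into its pressure and flux components and then enforce certain compatibility conditions. The models conserve mass, are passive, and are uniformly exponentially stable. Their accuracy is supported by moment matching, which concerns one frequency, and by numerical tests. In these tests, a single pipe and a network of seven pipes require about the same number of unknowns per pipe [1, Sec. 7.4]. This raises the question studied here: *which property of a network determines how many iterations are needed for a given frequency band?*

For Padé-type approximations of frequency responses, convergence on fixed compact sets is well understood; see e.g. [2]. Error formulas and estimators for Krylov methods can be found in [3, 4], and a posteriori bounds for the present equations in [5]. These results do not describe how the resolved band grows with the number of iterations.

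On a single interval, polynomials need $\pi$ unknowns per wavelength [6, 7], and closely related Padé approximations are studied in [8]. For the Hermitian Lanczos method with one starting vector, Kuijlaars [9] describes the converged part of the spectrum in terms of the eigenvalue distribution. The splitting of Krylov spaces goes back to Freund [10], and their simplification under proportional damping appears in [11]. We are not aware of a sharp bandwidth result for networks with several ports or with non-proportional damping.

We show that the relevant quantity is a control time. Control times of wave networks are studied in [12, 13, 14], and no general formula for them seems to be known [14, Sec. 7.1]. Our proofs do not need one, and they allow cycles and incommensurate lengths. They use the description of networks by modules over rings of delay operators [15] and an analogue of Forney's minimal bases [16].

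Section 2 introduces the problem and summarizes the results. Part I provides estimates for the reduced model and a dual characterization of the control time. Part II contains the main theorems and examples. Two auxiliary results are proved in the appendix.

## 2. Model problem and outline of the results

### 2.1. Model problem

Let $(\mathcal V,\mathcal E)$ be a finite connected graph with $m\ge1$ vertices of degree one, called ports. On the pipes we consider

$$a\,\partial_tp+\partial_xq=0,\qquad b\,\partial_tq+\partial_xp+d\,q=0,\tag{2.1}$$

where $a,b,d>0$ are constant on each pipe. At inner vertices, $p$ is continuous and the outgoing fluxes sum to zero. The input is the vector of port pressures, and the output $\gamma q$ is the vector of inflows. A *solution* means a classical solution for some input.

After rescaling $x$ on each pipe, we may assume $ab=1$. The length $\tau_e$ of a pipe is then its travel time, and we set $\tau=\sum_e\tau_e$. We call $\delta_e=d^e/b^e$ the *friction rate*. Setting $d=0$ gives the associated *lossless network*.

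We write $(\cdot,\cdot)$ for the bilinear $L^2$ pairing and use the energy norm $\|(p,q)\|^2=(ap,\bar p)+(bq,\bar q)$. Generic constants $C,c,K$ may depend on the network and on fixed parameters, but not on $L$ or the frequency.

### 2.2. Reduced model

Let $Q$ be the space of pipewise $H^1$ fluxes that are balanced at the inner vertices. For $P\subset L^2$, set $Q(P)=\{q\in Q:q'\in aP\}$. Given $v\in\mathbb C^m$, we seek $(p,q)\in P\times Q(P)$ with

$$sap+q'=0,\qquad((sb+d)q,\psi)-(p,\psi')=v^\top\gamma\psi\quad\text{for all }\psi\in Q(P).\tag{2.2}$$

For $P=L^2$, this defines the time-harmonic state $X(s)v=(p,q)$, its pressure $X^p(s)v=p$, and the transfer function $H(s)v=\gamma q$.

Write $X(s)=\sum_ls^lr_l$ near zero. The Krylov space with shift zero is $\mathbb W^L=\sum_{l<L}\operatorname{ran}r_l$. Let $P_L$ be the space of its pressure components. It contains the constant function, which is a steady pressure. By [1, Lemma 4.5], the improved reduced model of [1], after elimination of the Lagrange multipliers, is therefore (2.2) with $P=P_L$. We denote its state and transfer function by $X_L$ and $H_L$.

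For a map $F$ on $\mathbb C^m$, let $\operatorname{dist}(F,W)=\max_{|v|=1}\operatorname{dist}(Fv,W)$. For $\xi>0$ we study the errors

$$\begin{aligned}
\rho_L(\xi)&=\max_{|\omega|\le\xi L}\operatorname{dist}(X(i\omega),\mathbb W^L),\\
\varepsilon_L(\xi)&=\max_{|\omega|\le\xi L}\|X(i\omega)-X_L(i\omega)\|,\\
\eta_L(\xi)&=\max_{|\omega|\le\xi L}\|H(i\omega)-H_L(i\omega)\|.
\end{aligned}$$

The *bandwidth per iteration* is $\beta=\sup\{\xi:\limsup_L\varepsilon_L(\xi)^{1/L}<1\}$.

### 2.3. Switching time

The *switching time* $T_*$ is the infimum of all $T$ with the following property: for every $v\in\mathbb R^m$, some solution vanishes for $t\le0$ and equals the steady state $X(0)v$ for $t\ge T$. Finite speed of propagation gives $T_*>0$, and we will see that $T_*\le2\tau$.

### 2.4. Overview

All rates are expressed by the continuous, nonincreasing function

$$\phi(\xi)=\operatorname{arcosh}(1/\xi)-\sqrt{1-\xi^2}\quad(0<\xi<1),\qquad\phi(\xi)=0\quad(\xi\ge1).$$

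We prove the following as $L\to\infty$.

**(R1) Arbitrary friction.** One has $\rho_L(\xi)=e^{-L\phi(\xi T_*/2)+o(L)}$ and $\beta\ge2/T_*$ (Theorem 5.2).

**(R2) Equal friction rates.** One has $\eta_L(\xi)=e^{-4L\phi(\xi T_*/4)+o(L)}$ and $\beta=4/T_*$ (Theorem 6.2).

**(R3) Optimality.** The infimum of $\beta T_*$ over all networks is $2$ (Theorem 7.2).

Elements of $\mathbb W^L$ are initial values of solutions that are polynomial in time. Our approach is to show that approximating a time-harmonic state by such elements is as hard, on the exponential scale, as approximating $e^{i\omega t}$ by polynomials on an interval of length $T_*$.

For the latter problem, let $\mathcal P_M$ be the polynomials of degree less than $M$. We denote by $E_M(z)$ and $E'_M(z)$ the distances in $L^2(-1,1)$ from $e^{zt}$ to $\mathcal P_M$ and to $\mathcal P_M+\mathbb Ce^{-zt}$, respectively. They are estimated in Lemma A.1.

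# Part I: Basic estimates and duality

## 3. Properties of the reduced model

The first lemma is a frequency domain version of the uniform stability established in [1, 17]. We use a bounded right inverse $\mathcal R:L^2\to Q$ of $\partial_x$, obtained by integrating on each pipe and routing the imbalances to a port along a spanning tree.

**Lemma 3.1 (Stability).** *Let $P=L^2$ or $P=P_L$, let $\operatorname{Re}s\ge0$, and let $f=(f_1,f_2)\in P\times L^2$. Then*

$$sap+q'=af_1,\qquad((sb+d)q,\psi)-(p,\psi')=(bf_2,\psi)\quad\text{for all }\psi\in Q(P)$$

*has a unique solution $z=(p,q)\in P\times Q(P)$, and $\|z\|\le C\|f\|$.*

*Proof.* Testing with $\bar q$ gives

$$\bar s(ap,\bar p)+((sb+d)q,\bar q)=(ap,\bar f_1)+(bf_2,\bar q).$$

The real part yields $\|q\|^2\le C\|f\|\|z\|$. For $|s|\ge1$, the identity then gives the same bound for $\|p\|^2$. For $|s|\le1$, testing with $\mathcal R(a\bar p)\in Q(P)$ gives $\|p\|\le C(\|q\|+\|f\|)$. This proves the estimate.

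Uniqueness implies existence, since the problem is a square linear system. For $P=L^2$, this system arises after solving the differential equations on each pipe. ∎

The last argument also shows that $X$ is meromorphic in $\mathbb C$. By a Neumann series, it has no poles in some half plane $\operatorname{Re}s>-c$. Applying the lemma to $X(s)v-X(0)v$ gives $\|X(s)\|\le C(1+|s|)$ for $\operatorname{Re}s\ge0$.

**Lemma 3.2 (Quasi-optimality).** *For $\operatorname{Re}s\ge0$,*

$$\|X-X_L\|\le C(1+|s|)^2\operatorname{dist}(X^p,P_L),\qquad\|H-H_L\|\le C(1+|s|)\|X-X_L\|^2.\tag{3.1}$$

*For real $s>0$ and every real unit vector $v$,*

$$\|H(s)-H_L(s)\|\ge s\operatorname{dist}(X^p(s)v,P_L)^2.\tag{3.2}$$

*Proof.* Let $(p,q)=X(s)v$, let $\tilde p$ be the energy projection of $p$ onto $P_L$, and set $\tilde q=q+s\mathcal R(a(p-\tilde p))$. Then $\tilde q'=-sa\tilde p$, and $(p-\tilde p,\psi')=0$ for $\psi\in Q(P_L)$. Hence $(\tilde p,\tilde q)-X_L(s)v$ solves the problem of Lemma 3.1 with $f_1=0$ and $bf_2=(sb+d)(\tilde q-q)$. This gives the first bound.

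For $s\ne0$, eliminating the pressure turns (2.2) into a Galerkin method for the symmetric form $(q'/(sa),\psi')+((sb+d)q,\psi)$. Write $(e_1^v,e_2^v)=(X-X_L)v$. Galerkin orthogonality gives

$$w^\top(H-H_L)v=s(ae_1^w,e_1^v)+((sb+d)e_2^w,e_2^v).$$

This implies the remaining claims, by continuity also for $s=0$. ∎

**Lemma 3.3 (Polynomial solutions).** *Every $z_0\in\mathbb W^L$ is the initial value of a solution $z$ that is, on each pipe, a polynomial of degree less than $L$ in $t$ and less than $2L$ in $x$. Moreover, $\sup_x|\partial_t^lz(0)|\le C^LL!\,\|z_0\|$ for $l<L$.*

*Proof.* Take linear combinations of the solutions $\partial_s^l(e^{st}X(s)v)|_{s=0}$ with $l<L$. The components of $r_l$ satisfy $q_l'=-ap_{l-1}$ and $p_l'=-dq_l-bq_{l-1}$, so their degrees are at most $2l+1$.

The Taylor coefficients of a polynomial of degree less than $2L$, at any point of a pipe, are bounded by $C^L$ times its $L^2$ norm. By (2.1), $\partial_t^lz(0)$ is a combination of spatial derivatives of $z_0$ of order at most $l$, with coefficients bounded by $C^l$. ∎

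## 4. Characterization of the switching time

This section applies also to the lossless network, except where $T_*$ is mentioned. In the lossless case $X$ is again meromorphic, because (2.2) is uniquely solvable for $\operatorname{Re}s>0$.

### 4.1. Wave amplitudes

Let $j$ run over the $n=2|\mathcal E|$ oriented pipes, with $x\in[0,\tau_j]$ and $q$ counted along $j$. For $|s|\ge R$, with $R$ large, define

$$k_j=s\sqrt{1+\delta_j/s},\qquad Y_j=a_js/k_j,\qquad w_j=\tfrac12(p+q/Y_j).$$

Both $k_j-s$ and $Y_j$ are holomorphic at infinity, with values $\delta_j/2$ and $a_j$ there. The time-harmonic equations become $w_j'=-k_jw_j$. We call $\alpha_j=w_j(0)$ the *amplitudes*.

At each vertex, an outgoing amplitude equals the pressure minus the wave arriving on the same pipe. At an inner vertex, the pressure is twice the $Y$-weighted mean of the arriving waves. The vertex conditions therefore read

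$$\alpha=S_0\,(w_j(\tau_j))_j+Bv,\tag{4.1}$$

with $B$ constant and $S_0$ holomorphic at infinity. The time-harmonic problem is thus equivalent to

$$(I-SZ)\alpha=Bv,\qquad Z=\operatorname{diag}(e^{-\tau_js}),\quad S=S_0\operatorname{diag}(e^{-\tau_j(k_j-s)}).\tag{4.2}$$

Let $\mathbb F$ be the field of germs of meromorphic functions at infinity. Let $\mathcal A$ be the ring of finite sums $\sum_tf_t(s)e^{-ts}$ with $t\in\mathbb R$ and $f_t\in\mathbb F$. The numbers $t$ with $f_t\ne0$ are called *delays*. A nonzero sum is a nonzero function, as one sees by letting $s\to+\infty$. We always take $R$ so large that the finitely many germs in use are holomorphic for $R\le|s|<\infty$.

### 4.2. Frames and probes

A *frame of length $T$* is a pair $\mathsf A\in\mathcal A^{n\times m}$, $\mathsf D\in\mathcal A^{m\times m}$ with

$$(I-SZ)\mathsf A=B\mathsf D,\qquad\det\mathsf D\ne0,$$

such that all delays of $\mathsf A$, $Z\mathsf A$, and $\mathsf D$ lie in $[0,T]$. Let $T_{\rm f}$ be the infimum of the lengths of frames. The choice $\mathsf A=\operatorname{adj}(I-SZ)B$ and $\mathsf D=\det(I-SZ)I$ gives the familiar bound $T_{\rm f}\le2\tau$; compare [12, 13].

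A *probe* is a row $\lambda\in\mathcal A^{1\times n}$ with coefficients holomorphic at infinity, such that the delays of $\lambda_j$ lie in $(0,\tau_j]$ and the formal series

$$g=\lambda(I-SZ)^{-1}B=\sum\nolimits_{i\ge0}\lambda(SZ)^iB$$

is nonzero. Its *onset* $T_0$ is the smallest delay of $g$. This is also the smallest delay of $f=\lambda\operatorname{adj}(I-SZ)B\in\mathcal A^{1\times m}$. Since $\det(I-SZ)$ is bounded for $\operatorname{Re}s\ge0$ and $|s|\ge R$, every solution of (4.2) satisfies there

$$|\lambda(s)\alpha|\ge c\,|f(s)v|.\tag{4.3}$$

Frames will give upper bounds for the errors, and probes will give lower bounds.

**Lemma 4.1 (Pulses).** *Let $T>T_{\rm f}$. There are an entire matrix $D\in\mathcal A^{m\times m}$ with $\det D\ne0$ and an $m$-tuple $N(t)$ of solutions, vanishing for $|t|\ge T/2$, such that*

$$X(s)D(s)=\int e^{-st}N(t)\,dt.$$

*Proof.* Take a frame of length $T'<T$. The waves of $X\mathsf D$ are $w_j(x)=e^{-k_jx}\mathsf A_j$. Hence $X\mathsf D$ is holomorphic for $|s|\ge R$ and bounded by $C|s|^K\max(1,e^{-T'\operatorname{Re}s})$, uniformly in $x$.

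Choose $R$ such that $\det\mathsf D$ has no zeros on $|s|=R$. Birkhoff's factorization theorem [18] gives

$$\mathsf D=G_+\operatorname{diag}(s^{n_i})\,G_-\quad\text{on }|s|=R,$$

with $n_i\in\mathbb Z$. Here $G_+$ is holomorphic and invertible for $|s|\le R$, and $G_-$ is so for $R\le|s|\le\infty$. Thus $D_1=\mathsf DG_-^{-1}\operatorname{diag}(s^{-n_i})$ has entries in $\mathcal A$ and extends to an entire function.

The function $XD_1$ has finitely many poles. We define $D$ by multiplying $D_1$ by a polynomial that removes them, and by $e^{T's/2}(\sinh(hs)/s)^J$ with $J$ large and $h=(T-T')/(2J)$. Then $XD$ is entire and bounded by $C(1+|s|)^{-4}e^{T|\operatorname{Re}s|/2}$. The Paley–Wiener theorem yields $N$. ∎

The next lemma shows that there is no gap between frames and probes. Incommensurate delays are handled by a counting argument of Følner type.

**Lemma 4.2 (Existence of probes).** *For $0<T<T_{\rm f}$ there is a probe with onset $T_0>T$. For the lossless network it can be chosen with constant coefficients.*

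*Proof.* Suppose there is no such probe, and choose $h>0$ with $T+h<T_{\rm f}$. For an input $u\in\mathcal A^m$ with negative delays, let $\alpha=\sum_i(SZ)^iBu$. Define its *state* as the family of coefficients

$$\sigma(u)=(\alpha_{j,t}:-\tau_j\le t<0).$$

A finite $\mathbb F$-linear combination of entries of $\sigma(u)$ is the coefficient of $gu$ at delay zero, where $g=\lambda(I-SZ)^{-1}B$ and the delays of $\lambda_j$ lie in $(0,\tau_j]$. If the combination vanishes for all inputs with delays in $[-T,0)$, then $g$ has no delay $\le T$. This forces $g=0$, since otherwise $s^{-K}\lambda$ would be a probe with onset greater than $T$. Such a combination therefore vanishes for all inputs.

Now consider the $h$-periodic sets

$$\Gamma_l=h\mathbb Z+\Big\{\sum\nolimits_en_e\tau_e:n_e\in\mathbb Z,\ \sum\nolimits_e|n_e|\le l\Big\}.$$

They have $\nu_l\le(2l+1)^{|\mathcal E|}$ points per period. Fix an integer $J$ with $J\min_e\tau_e\ge T+h$. Let $U'\subset U$ be the spaces of inputs with delays in $\Gamma_{l+J}\cap[-T,0)$ and in $\Gamma_{l+J}\cap[-T-h,0)$, respectively. Let $\sigma_l$ consist of the finitely many entries of $\sigma$ with $t\in\Gamma_l$.

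Inputs with delays in $[-T,0)\setminus\Gamma_{l+J}$ do not contribute to $\sigma_l$. By the preceding paragraph, every functional annihilating $\sigma_l(U')$ thus annihilates $\sigma_l(U)$, and the two spaces coincide. Moreover, states in $\sigma(U)$ have nonzero entries only at $t\in\Gamma_{l+2J}$. Consequently,

$$\dim_{\mathbb F}\sigma(U)-\dim_{\mathbb F}\sigma(U')\le C_0(\nu_{l+2J}-\nu_l),\qquad C_0=\sum\nolimits_j\lceil\tau_j/h\rceil.$$

For some $l$ the right side is less than $\nu_l$, because otherwise $\nu_l$ would grow exponentially.

We pass from $U'$ to $U$ by admitting the $\nu_{l+J}\ge\nu_l$ additional delays one at a time, in decreasing order. At some delay $t_0$, the dimension of the image does not increase. Hence there is a matrix

$$\mathsf D=e^{-t_0s}I+(\text{terms with delays in }(t_0,0))$$

whose columns have state zero. In particular, $\det\mathsf D\ne0$.

For each column, $\alpha_j$ has no delay in $[-\tau_j,0)$. The recursion $\alpha=SZ\alpha+Bu$ shows that $\alpha$ cannot have a smallest nonnegative delay, so it has none. Multiplication by $e^{-(T+h)s}$ now produces a frame of length $T+h$, which is a contradiction.

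For the lossless network, $S$ is constant and the same proof works over $\mathbb C$. ∎

**Lemma 4.3 (Switching time).** *For a damped network, $T_*=T_{\rm f}$. If all friction rates are equal, this number coincides with $T_{\rm f}$ for the lossless network.*

*Proof.* Let $T>T_{\rm f}$ and take $D$ from Lemma 4.1. If $D(0)$ is singular, a constant change of columns makes one column vanish at zero, and we divide this column by $s$. Since $X$ is regular at zero, $XD$ stays entire, while the order of the zero of $\det D$ decreases. We may therefore assume $D(0)=I$. Then $\operatorname{Re}\int_{-\infty}^tN(t')v\,dt'$ passes from zero to $X(0)v$ in time $T$. Hence $T_*\le T_{\rm f}$.

Conversely, let $T>T_*$. Differentiate the transitions to the states $X(0)e_i$ in time and take Laplace transforms. This gives entire functions $D$ and $XD$, with $D(0)=I$, that are bounded by $C\max(1,e^{-T\operatorname{Re}s})$ uniformly in $x$.

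Let $\alpha$ be the amplitudes of $XD$, and let $\lambda$ be a probe. Since $e^{-\theta s}\alpha_j=e^{(k_j-s)\theta}w_j(\theta)$ for $0\le\theta\le\tau_j$, the function $\lambda\alpha$ obeys the same bound for $|s|\ge R$. For large $\operatorname{Re}s$, we also have $\lambda\alpha=gD=O(e^{-T_0\operatorname{Re}s})$.

If $T_0>T$, then $e^{Ts}\lambda\alpha$ is bounded, hence holomorphic at infinity, and it decays exponentially along the positive axis. It must vanish, contrary to $g\ne0$. Thus every onset is at most $T$, and Lemma 4.2 gives $T_{\rm f}\le T_*$.

For equal friction rates, $k_j=k$ is independent of $j$, and $S_0$ is the matrix of the lossless network. The $\mathbb F$-linear automorphism $e^{-ts}\mapsto e^{-t(k-s)}e^{-ts}$ of $\mathcal A$ preserves delays and maps lossless frames bijectively to damped ones. ∎

### 4.3. Measurements

Let $z(t)$ be a solution that is a finite sum of terms $t^le^{\zeta t}z_{l,\zeta}$. Its Laplace transform $\hat z$ is rational in $s$. Form $w_j(s,x)$ and $\hat\alpha_j(s)=w_j(s,0)$ from $\hat z$ as in Section 4.1. For a probe $\lambda$, define

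$$\mathcal Mz(t)=\frac1{2\pi i}\oint e^{ts}\lambda(s)\hat\alpha(s)\,ds,$$

where the integral runs over a circle of radius at least $R$ enclosing all poles of $\hat z$.

**Lemma 4.4 (Bounded measurement).** *There holds $\|\mathcal Mz\|_{L^2(0,T_0)}\le C\|z(0)\|$, with $C$ independent of $z$ and of its input.*

*Proof.* Write $z(0)=(p_0,q_0)$. The transformed equations read $w_j'=-k_jw_j+\frac12(q_0/a_j+k_jp_0/s)$. Thus

$$w_j(s,\theta)=e^{-k_j\theta}\hat\alpha_j+h_j(s,\theta),$$

where $h_j$ is holomorphic for $R\le|s|<\infty$ and bounded by $C\|z(0)\|$ on $|s|=R$. By (4.1),

$$(I-SZ)\hat\alpha=B\hat u+S_0h,\qquad h=(h_j(s,\tau_j))_j,$$

where $\hat u$ is the transformed input.

For $0<t<T_0$, let $\mu_t$ be the part of the series $e^{ts}\lambda(I-SZ)^{-1}$ with delays $\le0$. It is a finite sum, and $\mu_tB=0$ by the definition of the onset. With $\lambda_t=e^{ts}\lambda-\mu_t(I-SZ)$ we obtain

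$$e^{ts}\lambda\hat\alpha=\mu_tS_0h+\lambda_t\hat\alpha.$$

The integral of the first term can be moved to $|s|=R$, so it is bounded by $C\|z(0)\|$.

The delays of $\lambda_{t,j}$ are at most $\tau_j$ by definition. They are positive, because $\lambda_t$ is the remainder of the series multiplied by $I-SZ$. Moreover, $e^{-ts}\mu_t$ takes only finitely many values. Hence $\lambda_{t,j}$ is a sum of terms $\kappa(s)e^{-\theta s}$ with $\theta=\theta_0-t\in(0,\tau_j]$, where $(\kappa,\theta_0)$ belongs to a fixed finite set and $\kappa$ is holomorphic at infinity. For each term,

$$\kappa e^{-\theta s}\hat\alpha_j=\kappa e^{(k_j-s)\theta}\big(w_j(s,\theta)-h_j(s,\theta)\big).$$

The contribution of $h_j$ is bounded as before. Expansion at infinity shows that the contribution of $w_j$ equals

$$\tfrac12\kappa(\infty)e^{\delta_j\theta/2}(p_0+q_0/a_j)(\theta_0-t).$$

Its $L^2$ norm over the relevant values of $t$ is at most $C\|z(0)\|$. ∎

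# Part II: Convergence rates

## 5. Arbitrary friction

**Lemma 5.1 (Approximation).** *Consider a damped or lossless network. Let $F=X$ or $F=X^p$ be regular at zero, and let $\mathcal K^M$ be the sum of the ranges of its first $M$ Taylor coefficients. Let $\Sigma$ be a subset of a vertical strip with positive distance from the poles of $F$. Then*

$$\limsup_{M\to\infty}\frac1M\log\sup_{s\in\Sigma,\,|s|\le\xi M}\operatorname{dist}(F(s),\mathcal K^M)\le-\phi(\xi T_{\rm f}/2).$$

*Proof.* Fix $T>T_{\rm f}$ and $\xi'>\xi$, and let $\Pi$ be the orthogonal projection onto $\mathcal K^M$. Lemma 4.1 gives $FD=\int e^{-st}N(t)\,dt$, where we keep only the pressure if $F=X^p$. For $l<M$, the range of

$$\int t^lN(t)\,dt=(-1)^l(FD)^{(l)}(0)$$

lies in $\mathcal K^M$. After applying $I-\Pi$, we may thus subtract any element of $\mathcal P_M$ from $e^{-st}$. Lemma A.1(i) gives

$$\|(I-\Pi)F(s)D(s)\|\le CE_M(sT/2)\le Ce^{-M\phi(\xi'T/2)}$$

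for $|s|\le\xi'M$ in any fixed vertical strip.

By Lemma A.2 applied to $\det D$, every $s_1\in\Sigma$ lies in a small disc without poles of $F$ on whose boundary $\|D^{-1}\|\le C(1+|s_1|)^K$. For bounded $s_1$, this follows by compactness. The maximum principle yields

$$\|(I-\Pi)F(s_1)\|\le CM^Ke^{-M\phi(\xi'T/2)}$$

for $|s_1|\le\xi M$ and large $M$. Now let $T\to T_{\rm f}$ and $\xi'\to\xi$. ∎

**Theorem 5.2.** *For every network as in Section 2.1 and every $\xi>0$,*

$$\lim_{L\to\infty}\frac1L\log\rho_L(\xi)=-\phi(\xi T_*/2).$$

*The reduced model satisfies*

$$\limsup_{L\to\infty}\frac1L\log\varepsilon_L(\xi)\le-\phi(\xi T_*/2),\qquad\limsup_{L\to\infty}\frac1L\log\eta_L(\xi)\le-2\phi(\xi T_*/2).$$

*In particular, $\beta\ge2/T_*\ge1/\tau$.*

*Proof.* The upper bounds follow from Lemma 5.1 with $F=X$ and $\Sigma=i\mathbb R$, together with Lemma 4.3 and (3.1).

For the lower bound, fix $0<T<T_*$, a probe with onset $T_0>T$, and $0<\xi'<\min(\xi,2/T_0)$. Choose a coordinate vector $v$ with $fv\ne0$. By Lemma A.2, for large $L$ there is $\omega\in[\xi'L-1,\xi'L]$ with $|f(i\omega)v|\ge cL^{-K}$.

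Let $z_1$ be the polynomial solution of Lemma 3.3 whose initial value is the projection of $X(i\omega)v$ onto $\mathbb W^L$. Set $z=e^{i\omega t}X(i\omega)v-z_1$, so that $\|z(0)\|\le\rho_L(\xi)$. Moving the contour across the pole $i\omega$ gives

$$\mathcal Mz(t)=\lambda(i\omega)\alpha\,e^{i\omega t}+\frac1{2\pi i}\oint_{|s|=R}e^{ts}\lambda\hat\alpha\,ds,$$

where $\alpha$ denotes the amplitudes of $X(i\omega)v$.

By Lemma 3.3 and the polynomial bound for $X$, we have $|\hat\alpha|\le C^LL!$ on $|s|=R$. Fix $\epsilon>0$ and let $M=\lceil(1+\epsilon)L\rceil$. Truncating the series of $e^{ts}$ shows that, on $(0,T_0)$, the last integral differs from an element of $\mathcal P_M$ by at most $C^LL!/M!$. This is bounded by $C^LL^{-\epsilon L}$. Lemma 4.4 and (4.3) now yield

$$\rho_L(\xi)\ge cL^{-K}E_M(i\omega T_0/2)-C^LL^{-\epsilon L}.$$

The last term decays faster than any exponential. By Lemma A.1(ii),

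$$\liminf\frac1L\log\rho_L(\xi)\ge-(1+\epsilon)\,\phi\Big(\frac{\xi'T_0}{2(1+\epsilon)}\Big).$$

As $\epsilon\to0$ and $\xi'\to\min(\xi,2/T_0)$, the right side tends to $-\phi(\xi T_0/2)\ge-\phi(\xi T/2)$. Finally, let $T\to T_*$. ∎

## 6. Equal friction rates

Theorem 5.2 is exact for the Krylov space before splitting. The split space is larger, and for equal friction rates it resolves exactly twice the band.

Let $\delta_e=\delta>0$ for all $e$, and set $k(s)=\sqrt{s^2+\delta s}$ with $\operatorname{Re}k\ge0$. Let $F$ be the pressure response of the lossless network, with spaces $\mathcal K^M$ as in Lemma 5.1. The function $p=F(k)v$ solves $p''=k^2p$, has port values $v$, is continuous, and has balanced fluxes $ap'$. The corresponding Dirichlet Laplacian is positive definite. Hence $F$ is even, and its poles form a discrete subset of $i\mathbb R\setminus\{0\}$.

**Lemma 6.1 (Reduction to the lossless network).** *There holds $X^p(s)=F(k(s))$ and $P_L=\mathcal K^{2L}$. For a lossless probe with constant coefficients, $\operatorname{Re}k>0$, and $|k|\ge R$,*

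$$\operatorname{dist}(F(k)v,P_L)\ge c\,|f(k)v|\,e^{T_0\operatorname{Re}k/2}\,E'_{2L}(kT_0/2).\tag{6.1}$$

*Proof.* Eliminating $q=-ap'/(s+\delta)$ gives the first identity. The second follows because $F$ is a function of $k^2$ and $s\mapsto s^2+\delta s$ is invertible near zero.

With $p=F(k)v$, the lossless network has the solution

$$z_k(t)=\big(\cosh(kt)\,p,\ -ak^{-1}\sinh(kt)\,p'\big),\qquad z_k(0)=(p,0).$$

Its coefficient of $k^{2l}$ is a solution of degree at most $2l+1$ in $t$. Hence, for every $\tilde p\in P_L$, the state $(\tilde p,0)$ is the initial value of a lossless solution $z_1$ of degree less than $2L$ in $t$.

Since the probe has constant coefficients, the residue theorem gives

$$\mathcal M(z_k-z_1)\in\tfrac12\lambda(k)\alpha\,e^{kt}+\mathbb Ce^{-kt}+\mathcal P_{2L},$$

where $\alpha$ solves the lossless equation (4.2) at $k$. Apply Lemma 4.4 and (4.3), and map $(0,T_0)$ onto $(-1,1)$. ∎

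**Theorem 6.2.** *Let all friction rates equal $\delta>0$. Then $T_*$ is independent of $\delta$, and for every $\xi>0$,*

$$\lim_{L\to\infty}\frac1L\log\varepsilon_L(\xi)=-2\phi(\xi T_*/4),\qquad\lim_{L\to\infty}\frac1L\log\eta_L(\xi)=-4\phi(\xi T_*/4).$$

*For $\xi>4/T_*$, one has $\liminf_L\varepsilon_L(\xi)>0$. In particular, $\beta=4/T_*$.*

*Proof.* Independence of $\delta$ is contained in Lemma 4.3.

*Upper bounds.* The curve $\Sigma=k(i\mathbb R)$ avoids the poles of $F$, and $k(i\omega)=i\omega+\delta/2+O(1/\omega)$. It therefore satisfies the assumptions of Lemma 5.1. That lemma with $M=2L$, combined with (3.1), gives both upper bounds.

*Lower bounds.* We first estimate the error on the real axis and then pass to the imaginary axis. Set

$$u_L(z)=L^{-1}\log\|H(Lz)-H_L(Lz)\|.$$

Take $T<T_*$ and a lossless probe with constant coefficients and onset $T_0>T$. For a suitable coordinate vector $v$, one has $|f(k)v|\ge ce^{-T_0k}$ for large real $k$. We use (3.2) and (6.1) at $s=L$, where $k=L+O(1)$. With the function $\Phi$ from the appendix, Lemma A.1(ii) gives

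$$\liminf u_L(1)\ge2\Big(-\frac{T_0}2+2\Big(\frac{T_0}4-\Phi(T_0/4)\Big)\Big)=-4\Phi(T_0/4).$$

Since $\Phi$ decreases on the positive axis, letting $T\to T_*$ yields

$$\liminf u_L(1)\ge-4\Phi(T_*/4).\tag{6.2}$$

By (3.1), $H-H_L$ is polynomially bounded in the right half plane, uniformly in $L$. The Poisson inequality for subharmonic functions therefore applies, and

$$u_L(1)\le\frac1\pi\int_{\mathbb R}\frac{u_L(iy)}{1+y^2}\,dy,\qquad u_L(iy)\le C\log(2+|y|).$$

We already know that $\limsup u_L(iy)\le-4\phi(|y|T_*/4)$ for $y\ne0$.

Suppose that $L^{-1}\log\eta_L(\xi)\le-4\phi(\xi T_*/4)-\epsilon$ along a subsequence, with $\epsilon>0$. Along this subsequence, the bound for $\limsup u_L(iy)$ is strict on an interval to the left of $\xi$. Fatou's lemma and (A.1) then give $\limsup u_L(1)<-4\Phi(T_*/4)$ along the subsequence, contradicting (6.2). This proves the limit for $\eta_L$. The limit for $\varepsilon_L$ follows from $\eta_L\le CL\varepsilon_L^2$.

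*Failure above the threshold.* If $\xi>4/T_*$, choose the probe with $T_0>4/\xi$. By Lemma A.2, $|fv|\ge c$ on a circle of radius less than one around $k(i\xi L)$. The curve $k(i\omega)$ meets this circle at some $\omega\in[\xi L-2,\xi L]$. At this frequency, (6.1) and Lemma A.1(iii) give $\varepsilon_L(\xi)\ge c$. ∎

**Remark 6.3.** At the threshold frequency, the network contains $2L\tau/(\pi T_*)$ wavelengths, while $\dim P_L\le mL$. The model thus uses at most $\pi\,mT_*/(2\tau)$ pressure unknowns per wavelength. For a single pipe, $m=2$ and $T_*=\tau$, which recovers the classical value $\pi$ of [6, 7].

## 7. Examples

### 7.1. Stars

A related observation time for stars with three edges is discussed in [14, Sec. 7.1].

**Lemma 7.1.** *For a star of $m\ge2$ pipes with $\tau_1\ge\dots\ge\tau_m$ and arbitrary positive coefficients,*

$$T_*=\max(\tau_1+\tau_m,\,2\tau_2).$$

*Proof.* Waves $w\in\mathbb F^m$ arriving at the center leave as $S_cw$, where

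$$(S_cw)_i=2\frac{\sum_lY_lw_l}{\sum_lY_l}-w_i,\qquad S_c^2=I.$$

A solution of the frame equation is determined by an arbitrary matrix $\mathsf W\in\mathcal A^{m\times m}$ of arriving waves. Its input is

$$\mathsf D=\big(\operatorname{diag}(e^{k_i\tau_i})+\operatorname{diag}(e^{-k_i\tau_i})S_c\big)\mathsf W.$$

The first factor has nonzero determinant, so $\det\mathsf D\neq0$ if and only if $\det\mathsf W\ne0$.

The delay conditions require row $i$ of $\mathsf W$ to have delays in $[\tau_i,T]$, and row $i$ of $S_c\mathsf W$ to have delays in $[0,T-\tau_i]$. A vector $w\ne0$ can thus occur as a coefficient exactly when

$$\ell(w):=\max\{\tau_i:w_i\ne0\}+\max\{\tau_i:(S_cw)_i\ne0\}\le T.$$

A frame of length $T$ exists if and only if these vectors span $\mathbb F^m$.

The basis $e_m$, $S_ce_m$, and $e_i/Y_i-e_m/Y_m$ for $1<i<m$ gives the upper bound. Conversely, $\ell(w)<\tau_1+\tau_m$ forces $w_1=0$. If $\ell(w)<2\tau_2$, then the first two entries of $w$ or of $S_cw$ vanish, and in both cases $w_1=w_2$. ∎

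For equal friction rates, a star with many short pipes and one long pipe of length $\tau_1$ thus has $\beta\approx4/\tau_1$. A second pipe of length $\tau_1$ halves the bandwidth, and further ones do not change it.

### 7.2. Two pipes with different friction

**Theorem 7.2.** *Consider two pipes in series with $\delta_1\ne\delta_2$. Then $\liminf_L\varepsilon_L(\xi)>0$ for $\xi>2/\max(\tau_1,\tau_2)$, and*

$$\frac2{\tau_1+\tau_2}\le\beta\le\frac2{\max(\tau_1,\tau_2)}.$$

*Consequently, the infimum of $\beta T_*$ over all networks equals $2$.*

*Proof.* Lemma 7.1 gives $T_*=\tau_1+\tau_2$. In view of Theorem 5.2, only the first claim needs proof.

Use a common coordinate with the junction at $x=0$. Since $q_{l+1}'=-ap_l$ and constant fluxes are steady, every $q_0\in Q(P_L)$ is the flux of an element of $\mathbb W^{L+1}$. It is therefore the initial flux of a solution $(p,q)$ of degree at most $L$ in time.

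Let $G(t)=\sum_{i\le L}G_it^i$ be either $q(0,t)$ or $\partial_tp(0,t)$. Both functions are shared by the two pipes. On pipe $e$ we have $\partial_x^2q=(\partial_t^2+\delta_e\partial_t)q$ and $\partial_xq=-a^e\partial_tp$. Consider the numbers

$$c_l^e=\frac{(\partial_t^2+\delta_e\partial_t)^lG(0)}{(2l)!}=G_{2l}+\frac{\delta_e}2G_{2l-1}+\sum_{i=2}^l\mu_{l,i}\,\delta_e^iG_{2l-i},\tag{7.1}$$

where $G_{-1}=0$ and $\mu_{l,i}=\binom li(2l-i)!/(2l)!\le1/i!$.

For the first choice of $G$, the number $c_l^e$ is the coefficient of $x^{2l}$ in $q_0^e$. For the second, $-a^ec_l^e/(2l+1)$ is the coefficient of $x^{2l+1}$. In both cases, $|c_l^e|\le C^L\|q_0\|$.

Because $\delta_1\ne\delta_2$, the two equations (7.1) determine $G_{2l-1}$ and $G_{2l}$. They give

$$|G_{2l-1}|+|G_{2l}|\le C^L\|q_0\|+C\max_{i\le2l-2}|G_i|.$$

By induction, $|G_i|\le C^L\|q_0\|$ for all $i$, with a larger constant $C$.

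Let $M=\lceil(1+\epsilon)L\rceil$. For $2l+1\ge M$, only terms with $i\ge2l-L\ge\epsilon L-1$ remain in (7.1). Hence, on each pipe,

$$\operatorname{dist}(q_0^e,\mathcal P_M)\le C^LL^{-\epsilon L}\|q_0\|.\tag{7.2}$$

Now let $e$ be a pipe of maximal length, let $v$ be the unit input at its port, and let $\omega=\xi L$. Choose $\epsilon>0$ with $1+\epsilon<\xi\tau_e/2$. After mapping the pipe onto $(-1,1)$, the flux of $X(i\omega)v$ is $A_+e^{zx}+A_-e^{-zx}$ with $z=k_e\tau_e/2$. The port condition gives $|A_+|+|A_-|\ge c$.

By Lemma A.1(iii) and reflection, this flux has distance at least $c$ from $\mathcal P_M$. The reduced flux is polynomially bounded in $L$ by (3.1), so its distance from $\mathcal P_M$ tends to zero by (7.2). This proves the claim. ∎

For equal friction rates, the same two pipes have $\beta=4/(\tau_1+\tau_2)$. If $\tau_1\ne\tau_2$, the bandwidth is therefore discontinuous in the friction coefficients. An arbitrarily small change in a short pipe can remove almost half of it.

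### 7.3. A network of seven pipes

The network of [1, Sec. 7.4] has seven pipes with $\tau_e=1$ and two different friction rates. Its symmetry exchanging the ports fixes none of the $14$ oriented pipes. Equation (4.2) therefore splits into an even and an odd system, each of dimension seven with one input. Their adjugates and determinants form a frame of length $7$, so $\beta\ge2/7$.

## 8. Discussion

The switching time determines the approximation rate of the Krylov space for every network of Section 2.1. For equal friction rates, it also determines the exact rates of the reduced model. For unequal rates, we have obtained the best bound of the form $\beta\ge\mathrm{const}/T_*$, but not the exact value of $\beta$ for each network.

The results are asymptotic for a fixed network, and they assume that no basis vectors are discarded. This matters in practice. For a single pipe and $L=10$, the exact pressure space has dimension $20$, whereas the computation in [1, Sec. 7.3] retains $14$ vectors. The effects of such truncation, of nonzero shifts, and of a finite element mesh are not analyzed here.

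# Appendix: Auxiliary results on exponentials

For $\operatorname{Re}z>0$, define the harmonic function

$$\Phi(z)=\operatorname{Re}\Big(z-\sqrt{1+z^2}+\log\frac{1+\sqrt{1+z^2}}z\Big).$$

It decreases on the positive axis and has boundary values $\Phi(iy)=\phi(|y|)$. The function $\Phi(z)+\log|z/(1+z)|$ is bounded, and the logarithmic term is the Poisson integral of its boundary values. Hence so is $\Phi$, which means that

$$\Phi(x)=\frac1\pi\int_{\mathbb R}\frac{\phi(x|y|)}{1+y^2}\,dy\qquad(x>0).\tag{A.1}$$

The following estimates are forms of the classical resolution properties of polynomials; compare [6].

**Lemma A.1 (Polynomial approximation).** *Fix $c_0>0$ and $\xi>0$.*

1. *If $|\operatorname{Re}z|\le c_0$ and $|z|\le\xi M$, then $E_M(z)\le Ce^{-M\phi(\xi)}$.*
2. *Let the $z_M$ be all real or all purely imaginary, with $z_M/M\to\zeta\in(0,\infty)\cup i(0,1)$. Then $\liminf M^{-1}\log E'_M(z_M)\ge\operatorname{Re}\zeta-\Phi(\zeta)$. The same holds for $E_M\ge E'_M$.*
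3. *If $\xi>1$, $|\operatorname{Re}z|\le c_0$, and $\operatorname{Im}z\ge\xi M$, then $E'_M(z)\ge c>0$ for large $M$.*

*Proof.* (i) Only $\xi<1$ needs proof. Bernstein's theorem bounds the error by $C_\varrho\varrho^{-M}$ times the maximum of $|e^{zt}|$ on the ellipse with foci $\pm1$ and sum of semiaxes $\varrho$. This maximum is at most $Ce^{\xi M(\varrho-1/\varrho)/2}$. Choose $\log\varrho=\operatorname{arcosh}(1/\xi)$.

(ii) The $l$-th normalized Legendre coefficient of $e^{zt}+Ae^{-zt}$ is

$$(1+(-1)^lA)\sqrt{(2l+1)\pi/z}\;I_{l+1/2}(z).$$

The first factor has modulus at least one for $l=M$ or $l=M+1$. Debye's formulas [19] give $\nu^{-1}\log|I_\nu(\nu\zeta)|\to\operatorname{Re}\zeta-\Phi(\zeta)$ as $\nu\to\infty$, locally uniformly on $(0,\infty)$ and on $i(0,1)$.

(iii) Let $h=e^{zt}+Ae^{-zt}$. By reflection and scaling, it suffices to treat $|A|\le1$, so that $\|h\|\le C$. Put $\omega=\operatorname{Im}z$ and $\psi=\chi(t/r)e^{-i\omega t}$, where $0<r<1$ and $\chi\ge0$ is a fixed nonzero smooth function supported in $(-1,1)$. Then

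$$\Big|\int h\psi\Big|\ge cr-O_r(1/\omega).$$

The Legendre operator $\mathcal L=-\partial_t(1-t^2)\partial_t$ satisfies $\|(\mathcal L-\omega^2)\psi\|\le C\omega^2r^{5/2}+O_r(\omega)$. Its eigenvalues on $\mathcal P_M$ are at most $\omega^2/\xi^2$. The orthogonal projection $\Pi$ onto $\mathcal P_M$ therefore satisfies $\|\Pi\psi\|\le Cr^{5/2}+O_r(1/\omega)$. It follows that

$$\|h-\Pi h\|\,\|\psi\|\ge cr-Cr^{5/2}-O_r(1/\omega).$$

Choose $r$ small and then $M$ large. ∎

**Lemma A.2 (Minimum modulus).** *Let $0\ne f\in\mathcal A$ and $r_0>0$, and fix a vertical strip. There are $c>0$ and $K\ge0$ such that every $s_1$ of large modulus in the strip is the center of a circle of radius less than $r_0$ on which $|f|\ge c|s_1|^{-K}$. If $f$ has constant coefficients, one can take $K=0$.*

*Proof.* In a slightly wider strip, $f(s)=s^l(f^\circ(s)+O(1/s))$, where $l\in\mathbb Z$ and $f^\circ\ne0$ has constant coefficients. The translates $f^\circ(s_1+\cdot)$ belong to a compact family of nonzero exponential sums. Each member of this family has no zeros on some circle $|s|=r<r_0$. Nearby members are bounded away from zero on the same circle, and a finite covering gives a uniform bound. For constant coefficients, $l=0$. ∎
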